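\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lf}{\mathfrak{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Obs}{Obs}

\title{On the minimal null control time of a fully coupled $2\times2$ parabolic system on an interval,\\ with coupling terms of order one}
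\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parabolic equations on an interval are coupled in both directions by bounded, time-independent terms of order zero and one. One control acts on the first equation, in a set of positive measure. Assuming approximate controllability, we express the minimal null control time through the decay rate of a $2\times2$ Gram determinant. The formula is proved for cascade systems with bounded measurable diffusions. It is also proved for fully coupled systems with absolutely continuous diffusions, provided that the diffusions are equal, or that one of the two first order coupling coefficients vanishes where they coincide. Nothing is assumed about the position of the control set. For the remaining systems, we determine the minimal time up to a factor two. Finally, if the control set is open and the action of the first component on the second does not vanish on it, the null controllable data form a subspace of codimension at most one, the same at every time.
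\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Presentation of the problem}
This paper is about linear control systems
\[
\partial_t y+\A y=\mathcal Bv,\qquad y(0)=y^0,
\]
in which $\A$ is an elliptic system and the control $v$ enters only one equation. The other components of $y$ can only be reached through the coupling. Such a system may be approximately controllable at every time, and yet null controllable only after a positive time. We compute this time for two equations in one space dimension, under hypotheses that allow $\A$ to be non-triangular.

\subsection{Two-component fully coupled case}
The system under study is
\begin{equation}\label{eq:S}
\left\{
\begin{aligned}
&\partial_t y-\partial_x(\Gamma(x)\partial_x y)+P(x)\partial_x y+Q(x)y=\mathbf 1_\omega Bv&&\text{in }(0,T)\times(0,\pi),\\
&y(\cdot,0)=y(\cdot,\pi)=0,\qquad y(0,\cdot)=y^0\in L^2(0,\pi)^2 .
\end{aligned}\right.
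\end{equation}
Here $B=(1,0)^\top$, the set $\omega\subset(0,\pi)$ is measurable with positive measure, and $v\in L^2((0,T)\times\omega)$. The $2\times2$ matrices $\Gamma=\diag(\gamma_1,\gamma_2)$, $P$ and $Q$ have real entries in $L^\infty(0,\pi)$, and $\inf\gamma_j>0$. The component $y_1$ acts on $y_2$ through
\[
p:=P_{21},\qquad q:=Q_{21},
\]
and $y_2$ acts back on $y_1$ through $P_{12}$ and $Q_{12}$. The diagonal part of the system consists of the operators $\Lf_j=-\partial_x(\gamma_j\partial_x\cdot)+P_{jj}\partial_x+Q_{jj}$.

Our starting point is the main theorem of A.~Dupouy \cite[Theorem 4.2]{Dupouy}, which extends \cite{AKBGT,Duprez,BM25}. It gives a formula for the minimal null control time under the following assumptions: $P_{12}=Q_{12}=0$, the operator $\Lf_1=\Lf_2$ has no first order term, $p\in W^{1,\infty}$, $\omega$ is open, and $(\supp p\cup\supp q)\cap\omega=\emptyset$. We replace all of them by \emph{any one} of the following hypotheses.
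\begin{itemize}
\item[(H1)] $P_{12}=Q_{12}=0$ (the cascade case).
\item[(H2)] $\gamma_1=\gamma_2$, and this function is absolutely continuous on $[0,\pi]$.
\item[(H3)] $\gamma_1$ and $\gamma_2$ are absolutely continuous on $[0,\pi]$, and one of the two functions $P_{12}$, $P_{21}$ vanishes almost everywhere on $\{\gamma_1=\gamma_2\}$.
\end{itemize}
In particular, all bounded matrices $P$ and $Q$ are covered when the diffusions are constant, or analytic on $[0,\pi]$. So are all systems with zero order coupling and absolutely continuous diffusions. To our knowledge, no formula was known for a general matrix $Q(x)$, even with $\Gamma=\mathrm{Id}$, $P=0$ and $\omega$ an interval.

We use the usual terminology.
\begin{itemize}
\item System \eqref{eq:S} is \emph{approximately controllable} at time $T$ if, from each $y^0$, the reachable states $y(T)$ are dense in $L^2(0,\pi)^2$.
\item It is \emph{null controllable} at time $T$ if each $y^0$ can be steered to $y(T)=0$. The \emph{minimal null control time} $T_0\in[0,+\infty]$ is the infimum of such times.
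\end{itemize}
Both properties are studied through the adjoint operator
\[
\A^*u=-(\Gamma u'+P^\top u)'+Q^\top u,\qquad
\mathcal D(\A^*)=\{u\in H^1_0(0,\pi)^2:\ \Gamma u'+P^\top u\in H^1(0,\pi)^2\}.
\]
For $z\in\C$, let $S(x,z)$ be the $2\times2$ matrix solution of the Cauchy problem
\[
-(\Gamma S'+P^\top S)'+Q^\top S=zS,\qquad S(0)=0,\qquad(\Gamma S'+P^\top S)(0)=\mathrm{Id},
\]
and set
\begin{equation}\label{eq:N}
\Nn(z):=\left[\det\Big(S(\pi,z)^*S(\pi,z)+\int_\omega S(x,z)^*BB^*S(x,z)\,dx\Big)\right]^{1/2}.
\end{equation}
The system is approximately controllable if and only if $\Nn$ has no zero. In that case our main result, Theorem~\ref{th:main}, states that under (H1), (H2) or (H3)
\[
T_0=\limsup_{\lambda\to+\infty}\frac{-\ln\Nn(\lambda)}{\lambda}.
\]
The eigenvalues of $\A^*$ may be complex, multiple or very close to each other, but the formula does not require knowing them. If none of (H1)--(H3) holds, we only obtain $T_0$ up to a factor two. We do not decide null controllability at $T=T_0$.

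Section~\ref{sec:tools} gathers estimates on the adjoint operator and the results that we quote. Section~\ref{sec:AC} treats approximate controllability. Section~\ref{sec:NC} contains the main theorem, the case of a coupling that acts inside $\omega$ (Theorem~\ref{th:overlap}), and examples.

All spaces are complex; for real data one takes the real part of the control. We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the $L^2$ norms on $(0,\pi)$ and on $\omega$. The notation $X\lesssim Y$ means
\[
X\le Ce^{C\sqrt{|z|}}\,Y,
\]
where $z$ is the current value of the spectral parameter, and $C$ depends neither on $z$ nor on the solution considered. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$.

\section{Spectral properties of the adjoint operator and main tools}\label{sec:tools}

\subsection{Resolvent, Cauchy problem and generalized eigenfunctions}
Adding $c\,\mathrm{Id}$ to $Q$ multiplies $y$ and $v$ by $e^{-ct}$ and translates $\Nn$. This changes none of our statements. We may thus assume that the form $\mathfrak a$ of $\A^*$ satisfies
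\[
\Re\mathfrak a(u,u)\ge\|u\|^2+c_0\|u'\|^2,\qquad|\Im\mathfrak a(u,u)|\le C\|u'\|\,\|u\|
\]
on $H^1_0(0,\pi)^2$, with $c_0>0$. Then $e^{-t\A^*}$ is an analytic semigroup of contractions and $\A^*$ has compact resolvent. Its numerical range lies in a convex set $\Pi=\{\Re z\ge1,\ |\Im z|\le C_0\sqrt{\Re z}\}$, so
\begin{equation}\label{eq:res}
\|(\A^*-z)^{-1}\|\le1/\dist(z,\Pi),\qquad z\notin\Pi.
\end{equation}
Let $\Sigma=\{z:\dist(z,\Pi)\le1/2\}$. On $\Sigma$ we have $\Re z\ge1/2$, $|z|\le\Re z+C$ and $|\Im\sqrt z|\le C$. In particular, $\Sigma$ lies in a closed sector around $\R_+$ of opening less than $\pi$.

With $w=\Gamma u'+P^\top u$ and $U=(u,w)$, the differential equation $(\A^*-z)u=f$ becomes
\begin{equation}\label{eq:ode}
u'=\Gamma^{-1}(w-P^\top u),\qquad w'=(Q^\top-z)u-f.
\end{equation}
Gronwall's lemma, applied to $(u,(1+|z|)^{-1/2}w)$, gives
\begin{equation}\label{eq:gron}
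\|U\|_{L^\infty}\lesssim|U(x_0)|+\|f\|\qquad\text{for every }x_0\in[0,\pi].
\end{equation}
For fixed Cauchy data and fixed $f$, the solution is an entire function of $z$.

\begin{definition}
Let $\Hh=\C^2\times L^2(\omega)$. We define $F(z):\C^2\to\Hh$ by
\[
F(z)c=\big(S(\pi,z)c,\ B^*S(\cdot,z)c|_\omega\big),
\]
and we call $\sigma(z)$ its smallest singular value. Fix a Hilbert basis of $\Hh$, and let $F_i(z)$ be the rows of $F(z)$ in this basis. The family of $2\times2$ minors of $F$ is
\[
m=(m_{ij})_{i<j},\qquad m_{ij}=\det\begin{pmatrix}F_i\\F_j\end{pmatrix}.
\]
\end{definition}

The matrix in \eqref{eq:N} is $F(z)^*F(z)$. By the Cauchy--Binet formula and \eqref{eq:gron}, $m$ is an entire function with values in $\ell^2$, and
\begin{equation}\label{eq:Nm}
\sigma^2\le\Nn=\sigma\|F\|=|m|_{\ell^2},\qquad\|F\|\lesssim1.
\end{equation}

\begin{lemma}\label{lem:shoot}
If $z$ is not an eigenvalue of $\A^*$, then for all $c\in\C^2$
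\[
|c|\le C(1+|z|)^2\big(1+\|(\A^*-z)^{-1}\|\big)\,|S(\pi,z)c|.
\]
In particular, $\sigma(z)\gtrsim1$ and $\Nn(z)\gtrsim1$ outside $\Sigma$.
\end{lemma}

\begin{proof}
Let $u=S(\cdot,z)c$. Integrating the second and then the first equation of \eqref{eq:ode} gives $u(x)=\big(\int_0^x\Gamma^{-1}\big)c+O((1+|z|)\|u\|)$, uniformly in $x$. Taking $L^2$ norms, we get
\begin{equation}\label{eq:c}
|c|\le C(1+|z|)\|u\|.
\end{equation}
The matrix $S(\pi,0)$ is invertible, because $0$ is not an eigenvalue. The function $\eta=S(\cdot,0)S(\pi,0)^{-1}u(\pi)$ satisfies
\begin{equation}\label{eq:lift}
u-\eta\in\mathcal D(\A^*),\qquad(\A^*-z)(u-\eta)=z\eta,\qquad\|\eta\|\le C|u(\pi)|.
\end{equation}
The inequality follows from \eqref{eq:c} and \eqref{eq:lift}. The last assertion then follows from \eqref{eq:res} and \eqref{eq:Nm}.
\end{proof}

The same proof applies to a single equation.

\begin{lemma}\label{lem:complete}
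The generalized eigenfunctions of $\A^*$ span a dense subspace of $L^2(0,\pi)^2$.
\end{lemma}

\begin{proof}
Let $y$ be orthogonal to all of them, and let $f\in L^2(0,\pi)^2$. The function $\Phi(z)=((\A^*-z)^{-1}f,y)$ is entire, since its principal parts vanish. If $r(\cdot,z)$ is the solution of \eqref{eq:ode} with zero Cauchy data at $0$, then
\[
(\A^*-z)^{-1}f=r(\cdot,z)-S(\cdot,z)S(\pi,z)^{-1}r(\pi,z).
\]
By \eqref{eq:gron}, $\Phi$ is a quotient of entire functions of order at most $1/2$, so it has order at most $1/2$. By \eqref{eq:res}, it is bounded outside a sector of opening less than $\pi$, and it tends to $0$ along $\R_-$. The theorems of Phragm\'en--Lindel\"of and Liouville give $\Phi=0$. Hence $y\perp\mathcal D(\A^*)$, and $y=0$.
\end{proof}

\subsection{Useful tools}
For all $\xi\in L^2(0,\pi)^2$, the solutions of \eqref{eq:S} satisfy
\begin{equation}\label{eq:dual}
(y(T),\xi)=(y^0,e^{-T\A^*}\xi)+\int_0^T\big(v(T-t),B^*e^{-t\A^*}\xi\big)_{L^2(\omega)}\,dt.
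\end{equation}
Null controllability at time $T$ is therefore equivalent to the inequality
\begin{equation}\label{eq:obs}
\|e^{-T\A^*}\xi\|\le C\Obs_T(\xi),\qquad\Obs_T(\xi):=\Big(\int_0^T\|B^*e^{-t\A^*}\xi\|_\omega^2\,dt\Big)^{1/2}.
\end{equation}
The Fattorini--Hautus test \cite{Fattorini,Olive14} holds for analytic semigroups with compact resolvent whose adjoint generator has a complete family of generalized eigenfunctions. By Lemma~\ref{lem:complete}, it applies here.

\begin{theorem}[Fattorini--Hautus test]\label{th:FH}
System \eqref{eq:S} is approximately controllable, at one time or equivalently at all times, if and only if no eigenfunction $u$ of $\A^*$ satisfies $u_1=0$ a.e.\ on $\omega$.
\end{theorem}

In place of biorthogonal families, we use the division theorem of H.~Skoda \cite[Th\'eor\`eme 1]{Skoda}, in one complex variable. Integrals over subsets of $\C$ are taken with respect to area.

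\begin{theorem}[Skoda]\label{th:skoda}
Let $\Omega\subset\C$ be a disc, $\varphi$ a subharmonic function on $\Omega$, and $\alpha>1$. Let $f:\Omega\to\C^N$ be holomorphic, $N\ge2$, with $J=\int_\Omega|f|^{-2\alpha-2}e^{-\varphi}<\infty$. Then there is a holomorphic $g:\Omega\to\C^N$ such that
\[
\sum_jg_jf_j=1,\qquad\int_\Omega|g|^2|f|^{-2\alpha}e^{-\varphi}\le\frac{\alpha}{\alpha-1}J.
\]
\end{theorem}

The last tool is a quantitative unique continuation property for \eqref{eq:ode}, in which no boundary condition is imposed.

\begin{definition}\label{def:acts}
We say that \emph{the coupling acts in $\omega$} in either of the following cases:
\begin{enumerate}
\item[(a)] $p$ is not a.e.\ zero on $\omega$;
\item[(b)] $p=0$ a.e.\ on $\omega$, $q$ is not a.e.\ zero on $\omega$, and either $\omega$ is open or $p$ has bounded variation.
\end{enumerate}
\end{definition}
For an open set $\omega$, this just means that $|p|+|q|$ is not a.e.\ zero on $\omega$.

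\begin{proposition}\label{prop:uc}
The following estimates hold for $|z|$ large.
\begin{enumerate}
\item Every solution of $u_1'=(w_1-P_{11}u_1)/\gamma_1$, $w_1'=(Q_{11}-z)u_1$ satisfies $\|(u_1,w_1)\|_{L^\infty}\lesssim\|u_1\|_\omega$.
\item If the coupling acts in $\omega$, every solution of \eqref{eq:ode} with $f=0$ satisfies $\|U\|_{L^\infty}\lesssim\|u_1\|_\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start with the second point. Choose a density point $x_0\in(0,\pi)$ of $\omega$ that is a Lebesgue point of $1/\gamma_1$, $1/\gamma_2$, $p$ and $q$. In case (a), we require $p(x_0)\ne0$ and set $d=1$. In case (b), we set $d=2$ and require
\[
q(x_0)\ne0,\qquad\int_{x_0-h}^{x_0+h}|p|=o(h^2).
\]
The last condition holds at a.e.\ point of $\omega$. This is clear if $\omega$ is open. If $p$ has bounded variation, it is differentiable a.e., and $p=p'=0$ a.e.\ on $\omega$.

Let $h=|z|^{-1/2}$ and $\zeta=z/|z|$. For $s\in[-1,1]$, set
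\[
V(s)=(u_1,\ hw_1,\ h^du_2,\ h^{d+1}w_2)(x_0+hs).
\]
With the coefficients evaluated at $x_0+hs$, system \eqref{eq:ode} reads
\begin{align*}
\gamma_1\dot V_1&=V_2-hP_{11}V_1-h^{1-d}pV_3,&\dot V_2&=(h^2Q_{11}-\zeta)V_1+h^{2-d}qV_3,\\
\gamma_2\dot V_3&=V_4-h^{d+1}P_{12}V_1-hP_{22}V_3,&\dot V_4&=h^{d+2}Q_{12}V_1+(h^2Q_{22}-\zeta)V_3.
\end{align*}
Let $\omega_h=\{s\in[-1,1]:x_0+hs\in\omega\}$. We claim that $|V(0)|\le C\|V_1\|_{L^2(\omega_h)}$ for small $h$.

If not, there is a sequence $h\to0$ with $|V(0)|=1$ and $\|V_1\|_{L^2(\omega_h)}\to0$, along which $\zeta$ and $V(0)$ converge. The coefficients of the system, solved for $\dot V$, converge in $L^1(-1,1)$. Hence $V$ converges uniformly to a nonzero solution of
\[
\gamma_1(x_0)\dot V_1=V_2-p_0V_3,\quad\dot V_2=-\zeta V_1+q_0V_3,\quad\gamma_2(x_0)\dot V_3=V_4,\quad\dot V_4=-\zeta V_3.
\]
Here $(p_0,q_0)=(p(x_0),0)$ in case (a), and $(p_0,q_0)=(0,q(x_0))$ in case (b). Since $|\omega_h|\to2$, the limit satisfies $V_1\equiv0$. In case (a), $V_2$ and then $V_3$ are constant, which gives successively $V_4=0$, $V_3=0$ and $V_2=0$. In case (b), we get successively $V_2=0$, $V_3=0$ and $V_4=0$. This contradiction proves the claim.

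It follows that $|U(x_0)|\le Ch^{-7/2}\|u_1\|_\omega$, and \eqref{eq:gron} concludes. The first point is the same argument for the pair $(V_1,V_2)$ alone.
\end{proof}

\section{Approximate controllability}\label{sec:AC}

\subsection{Existing results}
For cascade systems with $\Lf_1=\Lf_2$, F.~Boyer and G.~Olive \cite{BO} turned the Fattorini--Hautus test into conditions on moments of $q$ when $p=0$. The term of order one was added in \cite{Duprez,Dupouy}. It is stated in \cite[Theorem 1.1]{Duprez} that a regular coupling whose support meets $\omega$ always gives controllability. M.~Duprez and P.~Lissy \cite{DL18} then found a system whose coupling meets $\omega$ and which is not approximately controllable, and \cite[Corollary 3.1]{Dupouy} gives a counterexample to the statement of \cite{Duprez}. We show that such a failure concerns a single eigenfunction, even for the fully coupled system.

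\subsection{Back to the fully coupled system}
Let $\U$ be the linear span of the eigenfunctions $u$ of $\A^*$ such that $u_1=0$ a.e.\ on $\omega$.

\begin{theorem}\label{th:AC}
\begin{enumerate}
\item System \eqref{eq:S} is approximately controllable if and only if $\Nn$ has no zero in $\C$.
\item Suppose that $|p|+|q|$ is not a.e.\ zero on $\omega$. Let $W\subset\mathcal D(\A^*)$ be a finite-dimensional $\A^*$-invariant subspace whose elements satisfy $u_1=0$ a.e.\ on $\omega$. Then $\dim W\le1$. In particular, $\dim\U\le1$ and $\Nn$ has at most one zero.
\item If $\omega\cap\{p=0,\ q\ne0\}$ has positive measure, then $\U=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $c\neq0$, the equality $F(z)c=0$ means that $S(\cdot,z)c$ is an eigenfunction of $\A^*$ whose first component vanishes on $\omega$. The first point is thus Theorem~\ref{th:FH}.

For the other two, we use repeatedly that an absolutely continuous function which vanishes a.e.\ on a measurable set has zero derivative a.e.\ on that set. For $u\in W$, both $u_1$ and $(\A^*u)_1$ vanish on $\omega$. Hence, a.e.\ on $\omega$,
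\begin{equation}\label{eq:onomega}
w_1=pu_2,\quad w_1'=qu_2,\quad w_2=\gamma_2u_2'+P_{22}u_2,\quad w_2'=Q_{22}u_2-(\A^*u)_2.
\end{equation}
If $u\in W$ is an eigenfunction, then $u_2\ne0$ a.e.\ on $\omega$. Otherwise $U$ would vanish at some point by \eqref{eq:onomega}, and hence everywhere. On $\omega\cap\{p=0\}$ we have $w_1=0$, so $qu_2=w_1'=0$ a.e.\ there. This proves the third point. It also shows that, if $W\neq\{0\}$ in the second point, then $E=\omega\cap\{p\ne0\}$ has positive measure.

Let $u,\tilde u\in W$. We differentiate the identity $w_1\tilde u_2-\tilde w_1u_2=0$, valid a.e.\ on $E$, and find $p(u_2\tilde u_2'-\tilde u_2u_2')=0$. By \eqref{eq:onomega}, it follows that a.e.\ on $E$
\begin{equation}\label{eq:wr}
u_2\tilde w_2-\tilde u_2w_2=0,\qquad u_2'\tilde w_2-\tilde u_2'w_2=0.
\end{equation}
Differentiating the first of these identities and using the second, we obtain
\begin{equation}\label{eq:wr2}
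u_2(\A^*\tilde u)_2=\tilde u_2(\A^*u)_2\qquad\text{a.e.\ on }E.
\end{equation}
Suppose that $\dim W\ge2$. We can then choose independent $u,\tilde u\in W$ with $\A^*u=zu$, and with either $\A^*\tilde u=z\tilde u+u$ or $\A^*\tilde u=\tilde z\tilde u$. In the first case, \eqref{eq:wr2} gives $u_2^2=0$ on $E$, which is impossible. In the second case, it gives $z=\tilde z$. By \eqref{eq:onomega} and \eqref{eq:wr}, the Cauchy data of $u$ and $\tilde u$ are proportional at a.e.\ point of $E$. So $u$ and $\tilde u$ are proportional, a contradiction.
\end{proof}

\section{Null controllability}\label{sec:NC}

\subsection{Known results}
A positive minimal time for the cascade system with $\Lf_j=-\partial_x^2$, $p=0$ and $\omega$ an interval was found by F.~Ammar Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos and L.~de Teresa \cite{AKBGT}. Duprez \cite{Duprez} added the term $p$. F.~Boyer and M.~Morancey \cite{BM25} treated Sturm--Liouville operators and disconnected control sets, and Dupouy \cite{Dupouy} combined the two extensions. H.~Lhachemi, C.~Prieur and E.~Tr\'elat \cite{LPT} recently described the null controllable data of zero order heat cascades. In all these works the coupling is triangular and leaves the eigenvalues unchanged. The block moment method \cite{BBM,BM23} gives abstract formulas for $T_0$; they assume a weak gap condition and involve the generalized eigenfunctions.

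When the coupling meets an open set $\omega$, null controllability at every time is known under additional conditions. For instance, it is enough that $p=0$ and that $q$ has a strict sign on a subinterval \cite{GBT}, or that regular coefficients satisfy a generic differential condition \cite{DL16,DL18}. For one equation with measurable coefficients and measurable control sets, see \cite{AE,ApE}.

\subsection{Division method for the fully coupled system}

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:S} is approximately controllable, and let
\[
T_*=\limsup_{z\in\C,\ |z|\to\infty}\frac{-\ln\Nn(z)}{|z|}\in[0,+\infty].
\]
Then $T_*/2\le T_0\le2T_*$. If moreover one of \textup{(H1)}, \textup{(H2)}, \textup{(H3)} holds, then
\begin{equation}\label{eq:T0}
T_0=T_*=\limsup_{\lambda\in\R,\ \lambda\to+\infty}\frac{-\ln\Nn(\lambda)}{\lambda}.
\end{equation}
\end{theorem}

The next statement needs none of (H1)--(H3). It is a corrected and extended form of \cite[Theorem 1.1]{Duprez}.

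\begin{theorem}\label{th:overlap}
Suppose that the coupling acts in $\omega$ (Definition~\ref{def:acts}), so that $\dim\U\le1$. For every $T>0$, a datum $y^0$ can be steered to zero at time $T$ if and only if $y^0\perp\U$. The control can then be chosen with $\|v\|_{L^2}\le Ce^{C/T}\|y^0\|$, where $C$ does not depend on $T$ or $y^0$. In particular, approximate controllability is equivalent to null controllability at every time.
\end{theorem}

The case $\dim\U=1$ does occur, by \cite[Corollary 3.1]{Dupouy}.

We first give a sufficient condition for observability, and then a necessary one. We then show that they lead to the same time under each of (H1)--(H3).

\subsubsection{A sufficient condition}
We construct an entire left inverse of $F$ and read it as a Laplace transform. B\'ezout identities are a known approach to controllability, see for instance \cite{WM}. The passage from a matrix to its minors is the one used for the matrix corona problem \cite{Fuhrmann}. The multiplier in Step 2 is the classical one, coming from an infinite convolution of indicator functions.

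\begin{proposition}\label{prop:suff}
Let $\varpi$ be a polynomial such that $m/\varpi$ is entire and has no zero. Suppose that, for some $\alpha>1$ and $\tau,K\ge0$,
\begin{equation}\label{eq:J}
J:=\int_\C\Big(\frac{|\varpi|}{\Nn}\Big)^{2\alpha+2}e^{-\varphi}<\infty,\qquad\varphi(z)=2\tau(\Re z)_++K\sqrt{|z|}.
\end{equation}
Then there is $C>0$ such that, for all $T\in(\tau,\tau+1]$ and all $\xi\in L^2(0,\pi)^2$,
\[
\|\varpi(\A^*)e^{-T\A^*}\xi\|\le Ce^{C/(T-\tau)}\Obs_T(\xi).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a left inverse.} The weight $\varphi$ is subharmonic. Let $f=m/\varpi$, so that $0<|f|\lesssim1$. By Dini's theorem, for each $R>1$ some finite subfamily of $f$ has norm at least $|f|/2$ on $\{|z|\le R\}$. We apply Theorem~\ref{th:skoda} to this subfamily and complete the solution by zeros. This gives a holomorphic $g^R:\{|z|<R\}\to\ell^2$ with
\[
\sum_{i<j}g^R_{ij}f_{ij}=1,\qquad\int_{|z|<R}|g^R|^2|f|^{-2\alpha}e^{-\varphi}\le\frac{\alpha}{\alpha-1}2^{2\alpha+2}J.
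\]
The mean value inequality on unit discs yields $|g^R(z)|\lesssim e^{\tau(\Re z)_+}$ for $|z|<R-1$, uniformly in $R$. By Montel's theorem and a diagonal extraction, each component converges locally uniformly along a sequence $R\to\infty$. At each point the convergence is then weak in $\ell^2$. The limit $g$ is entire, satisfies the same bound, and $\sum g_{ij}m_{ij}=\varpi$.

For $h\in\Hh$ with coordinates $(h_i)$, set
\[
G(z)h=\sum_{i<j}g_{ij}(z)\adj\begin{pmatrix}F_i(z)\\F_j(z)\end{pmatrix}\begin{pmatrix}h_i\\h_j\end{pmatrix}\in\C^2,
\]
where $\adj$ is the adjugate matrix. The general term is bounded by $|g_{ij}|(|F_j||h_i|+|F_i||h_j|)$. By the Cauchy--Schwarz inequality, $G$ is entire, and
\[
G(z)F(z)=\varpi(z)\,\mathrm{Id},\qquad\|G(z)\|\lesssim e^{\tau(\Re z)_+}.
\]
Define $\Lambda(z):L^2(\omega)\to L^2(0,\pi)^2$ by $\Lambda(z)\psi=S(\cdot,z)G(z)(0,\psi)$. For some $C_1$ we have $\|\Lambda(z)\|\le C_1e^{C_1\sqrt{|z|}+\tau(\Re z)_+}$.

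\emph{Step 2: a kernel with compact support.} Fix $A\ge1$ such that $\frac{\ln2}{2}\sqrt A\ge C_1+1$. For $\varepsilon\in(0,1]$, let $N=\lceil A/\varepsilon\rceil$ and
\[
\chi(z)=\prod_{j>N}b\Big(\frac{Az}{j^2}\Big),\qquad b(s)=\frac{1-e^{-s}}{s}.
\]
We have $\sum_{j>N}A/j^2\le\varepsilon$ and $|b(s)|\le e^{(\Re s)_-}\min(1,2/|s|)$. At least $\frac12\sqrt{A|z|}-N-1$ indices $j>N$ satisfy $A|z|/j^2\ge4$. Hence
\[
\|\chi(z)e^{-\tau z}\Lambda(z)\|\le2^{N+1}C_1\,e^{(\tau+\varepsilon)(\Re z)_--\sqrt{|z|}}.
\]
Let $\mathcal K(t)$ be the inverse Laplace transform of this function along the imaginary axis. Shifting the contour shows that $\mathcal K$ vanishes outside $[0,\tau+\varepsilon]$. Therefore
\begin{equation}\label{eq:PW}
\chi(z)e^{-\tau z}\Lambda(z)=\int_0^{\tau+\varepsilon}\mathcal K(t)e^{-tz}\,dt,\qquad\sup_t\|\mathcal K(t)\|\le Ce^{C/\varepsilon}.
\end{equation}
On the closed sector that contains $\Sigma$, the function $b$ has no zero, $b(0)=1$, and $sb(s)\to1$ at infinity. So $|b(s)|\ge e^{-C_2\Re s}$ there, and
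\begin{equation}\label{eq:chi}
|\chi(z)|\ge e^{-C_2\varepsilon\Re z}\qquad\text{on }\Sigma,
\end{equation}
with $C_2>0$ independent of $\varepsilon$. We now choose $\varepsilon=(T-\tau)/(C_2+1)$.

\emph{Step 3: reconstruction of the final state.} Let $\xi$ be a generalized eigenfunction for an eigenvalue $\lambda$. The function $u(z)=(z-\A^*)^{-1}\xi$ is rational, and $\lambda$ is its only pole. Solving \eqref{eq:ode} from $x=0$, we write $u(z)=S(\cdot,z)c(z)+r(\cdot,z)$, with $c$ rational and $r$ entire. Since $u(z)$ vanishes at $x=\pi$, the difference $(0,u_1(z)|_\omega)-F(z)c(z)$ is entire. Applying $S(\cdot,z)G(z)$, we see that
\[
\Lambda(z)\big(u_1(z)|_\omega\big)-\varpi(z)u(z)\quad\text{is entire.}
\]
We multiply by $\chi(z)e^{-\tau z}$ and take the residue at $\lambda$. By \eqref{eq:PW},
\begin{equation}\label{eq:recon}
\int_0^{\tau+\varepsilon}\mathcal K(t)\big(B^*e^{-t\A^*}\xi\big)|_\omega\,dt=\chi(\A^*)\varpi(\A^*)e^{-\tau\A^*}\xi,
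\end{equation}
where $\chi(\A^*)$ is computed in the finite-dimensional generalized eigenspace.

By \eqref{eq:chi}, the function $e^{-(T-\tau)z}/\chi(z)$, which is holomorphic for $\Re z>0$, is bounded by $e^{-\varepsilon\Re z}$ on $\Sigma$. In view of \eqref{eq:res}, the operator
\[
H=\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{-(T-\tau)z}}{\chi(z)}(z-\A^*)^{-1}dz
\]
has norm at most $C/\varepsilon$. By the residue theorem, it acts as $e^{-(T-\tau)\A^*}\chi(\A^*)^{-1}$ on each generalized eigenspace. Applying it to \eqref{eq:recon} gives
\[
\varpi(\A^*)e^{-T\A^*}\xi=H\int_0^{\tau+\varepsilon}\mathcal K(t)\big(B^*e^{-t\A^*}\xi\big)|_\omega\,dt.
\]
Both sides are linear and continuous in $\xi$. By Lemma~\ref{lem:complete}, the identity holds for all $\xi$, and the estimate follows.
\end{proof}

\subsubsection{A necessary condition}
This part is the quantitative Fattorini--Hautus test of \cite{DM,AKBGM}, written in terms of $F$.

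\begin{proposition}\label{prop:nec}
If \eqref{eq:S} is null controllable at time $T$, then $\sigma(z)\gtrsim e^{-T|z|}$ on $\C$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:shoot}, we may take $z\in\Sigma$. Let $u=S(\cdot,z)c$ and $\xi=u-\eta$, with $\eta$ as in \eqref{eq:lift}. Duhamel's formula gives $\|e^{-t\A^*}\xi-e^{-tz}\xi\|\le t|z|\,\|\eta\|$. Inserting this in \eqref{eq:obs}, we get
\[
e^{-T\Re z}\|\xi\|\le C\big(\|\xi_1\|_\omega+|z|\,\|\eta\|\big)\le C(1+|z|)\|F(z)c\|.
\]
With \eqref{eq:c} and \eqref{eq:lift}, this yields $|c|\le C(1+|z|)^2e^{T|z|}\|F(z)c\|$.
\end{proof}

\subsubsection{Where the determinant can be small}
The two conditions give the same time if only one singular value of $F$ can be small, and if $\Nn$ grows at least linearly away from a sparse sequence of points. This is the only place where (H1)--(H3) are used.

\begin{proposition}\label{prop:trans}
Assume \textup{(H1)}, \textup{(H2)} or \textup{(H3)}. There is a real sequence $(\mu_n)_{n\ge n_0}$, with $\mu_n\ge cn^2$ for some $c>0$, such that for all large $z\in\Sigma$
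\begin{equation}\label{eq:trans}
\|F(z)\|\gtrsim1,\qquad\Nn(z)\gtrsim\min\big(1,\inf_n|z-\mu_n|\big).
\end{equation}
Under \textup{(H1)}, one can take for $\mu_n$ the Dirichlet eigenvalues $\lambda_n$ of $\Lf_2$.
\end{proposition}

\begin{proof}
\emph{First case: \textup{(H1)}.} The second adjoint equation does not involve $u_1$, so $S$ is upper triangular. With $(e_1,e_2)$ the canonical basis of $\C^2$,
\begin{equation}\label{eq:cols}
Fe_1=\big((S_{11}(\pi),0),\,S_{11}|_\omega\big),\qquad Fe_2=\big((S_{12}(\pi),S_{22}(\pi)),\,S_{12}|_\omega\big).
\end{equation}
The first point of Proposition~\ref{prop:uc} gives $\|F(z)e_1\|\gtrsim1$. Hence
\[
\Nn(z)=\|Fe_1\|\,\dist(Fe_2,\C Fe_1)\gtrsim|S_{22}(\pi,z)|.
\]
The Dirichlet operator $\Lf_2$ is selfadjoint for the weight $\exp(-\int_0^xP_{22}/\gamma_2)$. Its eigenvalues are thus real, and $\lambda_n\ge cn^2$ by the min-max principle. Moreover $\|(\Lf_2^*-z)^{-1}\|\le C/\inf_n|z-\lambda_n|$. Lemma~\ref{lem:shoot} for the scalar operator $\Lf_2^*$ now gives
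\begin{equation}\label{eq:scalar}
|S_{22}(\pi,z)|\gtrsim\min\big(1,\inf_n|z-\lambda_n|\big).
\end{equation}

\emph{Second case: \textup{(H2)} or \textup{(H3)}.} Write $z=k^2$. All limits below are taken as $\Re k\to+\infty$, with $\Im k$ in an arbitrary bounded set, and they are uniform in $x$. Let
\[
\theta_j(x)=\int_0^x\gamma_j^{-1/2},\qquad\Theta=\diag(\theta_1,\theta_2),\qquad Z=-\tfrac12\Gamma^{-3/4}P^\top\Gamma^{-1/4},
\]
and $Y(x,k)=k\,\Gamma(x)^{1/4}S(x,k^2)\Gamma(0)^{1/4}$. We first describe $Y$.

For $d\in\C^2$, consider the solution $u=\Gamma^{-1/4}Yd$ and its amplitudes
\[
a^\pm=\tfrac12e^{\mp ik\Theta}\Big(\Gamma^{1/4}u\pm\frac1{ik}\Gamma^{-1/4}w\Big).
\]
Then $Yd=e^{ik\Theta}a^++e^{-ik\Theta}a^-$ and $a^\pm(0)=\pm d/(2i)$. From \eqref{eq:ode} we compute
\begin{equation}\label{eq:amp}
(a^\pm)'=e^{\mp ik\Theta}Ze^{\pm ik\Theta}a^\pm+e^{\mp ik\Theta}\big(Z+\tfrac14\Gamma^{-1}\Gamma'\big)e^{\mp ik\Theta}a^\mp\pm\frac{1}{2ik}e^{\mp ik\Theta}\Gamma^{-1/4}Q^\top u.
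\end{equation}
The coefficients of this linear system for $(a^+,a^-)$ are dominated by a fixed $L^1$ function. Every sequence of values of $k$ therefore has a subsequence along which they converge weakly in $L^1$. The solutions are bounded and equicontinuous. Passing to the limit in the integral equation, we see that along this subsequence they converge uniformly to the solution of the limit system.

To identify the limit, note that $fe^{ik\vartheta}\rightharpoonup0$ if $\vartheta$ is a real $C^1$ function and $f\in L^1$ vanishes a.e.\ on $\{\vartheta'=0\}$. Indeed, $f$ is a limit in $L^1$ of functions supported in finitely many compact intervals where $\vartheta'\ne0$. On each of these, we change variable and use the Riemann--Lebesgue lemma. The second term of \eqref{eq:amp} has phases $\mp(\theta_i+\theta_j)$, so it disappears in the limit, and so does the third one.
\begin{itemize}
\item Under (H2), the first term is $Za^\pm$. Let $R$ be the real invertible matrix given by $R'=ZR$, $R(0)=\mathrm{Id}$. Then $Y=\sin(k\theta_1)R+o(1)$.
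\item Under (H3), the off-diagonal entries of the first term have phases $\pm(\theta_1-\theta_2)$, which are stationary exactly on $\{\gamma_1=\gamma_2\}$. One of these two entries tends weakly to zero, the same one for $a^+$ and $a^-$. Every limit system is thus triangular, with diagonal $(Z_{11},Z_{22})$. Hence $Y_{jj}=R_j\sin(k\theta_j)+o(1)$, where $R_j(x)=\exp\int_0^xZ_{jj}$. One off-diagonal entry of $Y$ is $o(1)$, and the other is bounded.
\end{itemize}
For a measurable set $E\subset\omega$ and $j\in\{1,2\}$, consider the $2\times2$ matrix
\[
M(k)=\begin{pmatrix}\int_E2\sin(k\theta_1(x))\,e_1^\top Y(x,k)\,dx\\[3pt]e_j^\top Y(\pi,k)\end{pmatrix},\qquad\Delta(k)=\det M(k).
\]
Under (H2), we choose $E$ of positive measure and small diameter, so that $\int_Ee_1^\top R\ne0$. We then choose $j$ such that $e_j^\top R(\pi)$ is independent of this row. Under (H3), we take $E=\omega$ and $j=2$. Since $2\sin^2(k\theta_1)\rightharpoonup1$, in both cases the first row of $M(k)$ stays away from zero, and
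\[
\Delta(k)=\delta\sin(kL)+o(1),\qquad L=\theta_2(\pi),\quad\delta\ne0.
\]
Moreover $M(k)=k\,\ell(k)F(k^2)\Gamma(0)^{1/4}$, where the maps $\ell(k):\Hh\to\C^2$ are uniformly bounded. Consequently
\begin{equation}\label{eq:Delta}
\|F(k^2)\|\ge c/|k|,\qquad|\Delta(k)|\le C|k|^2\Nn(k^2).
\end{equation}

Take $C_3\ge1$ such that $|\Im\sqrt z|\le C_3$ on $\Sigma$. Consider the rectangles $|\Re k-n\pi/L|\le\pi/(2L)$, $|\Im k|\le C_3$. For large $n$, Rouch\'e's theorem shows that $\Delta$ has exactly one zero $k_n$ in the $n$-th rectangle, counted with multiplicity. This zero is real, because $\Delta$ is real on $\R$. The function $\Delta(k)/(k-k_n)$ has no zero in the rectangle, and its modulus is bounded below on the boundary, uniformly in $n$. By the minimum principle, $|\Delta(k)|\ge c|k-k_n|$ in the rectangle. Together with \eqref{eq:Delta}, this gives \eqref{eq:trans} with $\mu_n=k_n^2$.
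\end{proof}

\subsubsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $\Nn$ has no zero, so we take $\varpi=1$ in Proposition~\ref{prop:suff}. Thus $T_0\le\tau$ whenever \eqref{eq:J} holds. All the upper limits considered are nonnegative, since $\Nn\lesssim1$.

Proposition~\ref{prop:nec} and the inequality $\Nn\ge\sigma^2$ give $T_*\le2T_0$. If $T'>T_*$, then $\Nn(z)\ge ce^{-T'\Re z}$ on $\Sigma$, while $\Nn\gtrsim1$ outside $\Sigma$. So \eqref{eq:J} holds with $\tau=(\alpha+1)T'$ and $K$ large. Letting $\alpha\to1$ and $T'\to T_*$, we get $T_0\le2T_*$.

Now assume (H1), (H2) or (H3), and set
\[
T_1=\limsup_{n\to\infty}\frac{-\ln\Nn(\mu_n)}{\mu_n}.
\]
The upper limit along $\R$ in \eqref{eq:T0} lies between $T_1$ and $T_*$. For large $z\in\Sigma$, \eqref{eq:trans} gives $\Nn=\sigma\|F\|\gtrsim\sigma$. Hence $T_*\le T_0$, by Proposition~\ref{prop:nec} and Lemma~\ref{lem:shoot}. It remains to prove that $T_0\le T_1$.

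Let $|z|$ be large. If $z\notin\Sigma$, or if $z$ is at distance at least $1$ from all the $\mu_n$, then $\Nn(z)\gtrsim1$. Otherwise, let $\mu_n$ be a closest point to $z$. By \eqref{eq:trans}, $|z-\mu_n|\lesssim\Nn(z)$. Cauchy's estimate for $m$ gives $|m(z)-m(\mu_n)|\lesssim|z-\mu_n|$. Therefore
\begin{equation}\label{eq:cone}
\Nn(\mu_n)+|z-\mu_n|\lesssim\Nn(z).
\end{equation}
For $K$ large, we deduce that
\[
J\le C+C\sum_ne^{-2\tau\mu_n}\int_\C\big(\Nn(\mu_n)+|z-\mu_n|\big)^{-2\alpha-2}
\le C+C\sum_ne^{-2\tau\mu_n}\Nn(\mu_n)^{-2\alpha}.
\]
Since $\mu_n\ge cn^2$, the series converges as soon as $\tau>\alpha T_1$. Letting $\alpha\to1$ gives $T_0\le T_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:overlap}]
Taking an eigenfunction $\xi\in\U$ in \eqref{eq:dual} shows that the condition $y^0\perp\U$ is necessary. For the converse, we may assume that $T\le1$.

By Theorem~\ref{th:AC}, $m$ has at most one zero $z_*$. Let $r$ be its order and $\varpi=(z-z_*)^r$, with $\varpi=1$ if there is no zero. The second point of Proposition~\ref{prop:uc} gives $\Nn\ge\sigma^2\gtrsim1$ for large $z$. Thus \eqref{eq:J} holds with $\tau=0$ and $K$ large. If $\varpi=1$, Proposition~\ref{prop:suff} ends the proof. Otherwise we must remove a finite-dimensional remainder, which is a standard step (see \cite{Olive26} for an abstract version).

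The space $W=\ker\varpi(\A^*)$ has finite dimension. By the Riesz decomposition at $z_*$ and Proposition~\ref{prop:suff}, we can write $e^{-T\A^*/2}\xi=\eta+\rho$, with $\eta\in W$ and
\[
\|\rho\|\le C\|\varpi(\A^*)e^{-T\A^*/2}\xi\|\le Ce^{C/T}\Obs_T(\xi).
\]
The function $t\mapsto e^{tz_*}e^{-t\A^*}\eta$ is a polynomial of degree less than $r$. In particular, the kernel of the seminorm $\Obs_1$ on $W$ is invariant under $\A^*$. By Theorem~\ref{th:AC} it has dimension at most one, so it lies in $\U$. The equivalence of norms in finite dimension, and a rescaling of $t$, give
\[
\dist(\eta,\U)\le C\Obs_1(\eta)\le CT^{-r}\Obs_{T/2}(\eta)\le CT^{-r}\big(\Obs_T(\xi)+\|\rho\|\big).
\]
Since the semigroup preserves $\U$, we obtain $\dist(e^{-T\A^*}\xi,\U)\le Ce^{C/T}\Obs_T(\xi)$. If $y^0\perp\U$, it follows that
\[
|(y^0,e^{-T\A^*}\xi)|\le Ce^{C/T}\|y^0\|\Obs_T(\xi)\qquad\text{for all }\xi.
\]
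The Riesz representation theorem and \eqref{eq:dual} provide the control.
\end{proof}

\subsection{Particular cases}
We first return to the cascade case. Let $\phi_n$ be an eigenfunction of $\Lf_2^*$ for $\lambda_n$, with $\|\phi_n\|=1$. Consider the solutions $\psi\in H^1(0,\pi)$ of the differential equation
\begin{equation}\label{eq:psi}
(\Lf_1^*-\lambda_n)\psi=(p\phi_n)'-q\phi_n,
\end{equation}
and set
\[
\mathcal D_n=\min\big\{(|\psi(\pi)|^2+\|\psi\|_\omega^2)^{1/2}:\ \psi\text{ solves \eqref{eq:psi} and }\psi(0)=0\big\}.
\]

\begin{corollary}\label{cor:cascade}
Assume \textup{(H1)}. System \eqref{eq:S} is approximately controllable if and only if $\mathcal D_n\ne0$ for all $n$, and in that case
\begin{equation}\label{eq:cascade}
T_0=\limsup_{n\to\infty}\frac{-\ln\mathcal D_n}{\lambda_n}.
\end{equation}
If moreover $\omega$ is a finite union of open intervals on which $p=q=0$ a.e., then $\mathcal D_n$ can be replaced in \eqref{eq:cascade} by
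\[
\mathcal M_n=\max_{\mathcal C}\ \sup_\eta\Big|\int_{\mathcal C}(p\eta'+q\eta)\phi_n\Big|.
\]
Here $\mathcal C$ runs over the connected components of $[0,\pi]\setminus\omega$, and $\eta$ over the solutions of the differential equation $\Lf_1\eta=\lambda_n\eta$ that vanish on $\mathcal C\cap\{0,\pi\}$ and satisfy $|\eta(0)|+|(\gamma_1\eta')(0)|=1$.
\end{corollary}

\begin{proof}
We use \eqref{eq:cols}. The column $F(z)e_1$ is never zero, for otherwise $S_{11}$ would have zero Cauchy data at a point of $\omega$. Hence $\Nn(z)\ne0$ unless $S_{22}(\pi,z)=0$, that is, unless $z=\lambda_n$. At such a point $S_{22}=c_n\phi_n$, with $|c_n|\simeq1$ by \eqref{eq:gron} and the scalar form of \eqref{eq:c}. So $\Nn(\lambda_n)=|c_n|\,\|F(\lambda_n)e_1\|\,\mathcal D_n$. This proves the first assertion, and \eqref{eq:cascade} is the equality $T_0=T_1$ obtained above.

We now show that $\mathcal M_n\simeq\mathcal D_n$ for large $n$. If $\psi$ solves \eqref{eq:psi} and $w_1=\gamma_1\psi'+P_{11}\psi+p\phi_n$, a direct computation gives, for $\Lf_1\eta=\lambda_n\eta$,
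\begin{equation}\label{eq:green}
(w_1\eta-\gamma_1\eta'\psi)'=(p\eta'+q\eta)\phi_n.
\end{equation}
On each interval of $\omega$, the pair $(\psi,w_1)$ solves the homogeneous scalar system. We apply the first point of Proposition~\ref{prop:uc} with this interval in place of $\omega$. The values of the pair at the two ends are thus $\lesssim\|\psi\|_\omega$. Integrating \eqref{eq:green} over $\mathcal C$ gives $\mathcal M_n\lesssim\mathcal D_n$.

Conversely, let $\psi$ be the solution of \eqref{eq:psi} that vanishes on the first interval of $\omega$. On an inner component $[a,b]$, we integrate \eqref{eq:green} for the two functions $\eta$ with Cauchy data $(1,0)$ and $(0,1)$ at $b$. This gives $|(\psi,w_1)(b)|\lesssim|(\psi,w_1)(a)|+\mathcal M_n$. After finitely many steps, $|(\psi,w_1)|\lesssim\mathcal M_n$ on $\overline\omega$. The two outer components then give $|\psi(0)|+|\psi(\pi)|\lesssim\mathcal M_n$. Subtracting the homogeneous solution with Cauchy data $(\psi(0),0)$ at $0$, we get $\mathcal D_n\lesssim\mathcal M_n$.
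\end{proof}

\begin{remark}
In the setting of \cite[Theorem 4.2]{Dupouy}, with $\omega$ a finite union of intervals, we recover the formula stated there. We read its second test function as a second solution of the homogeneous equation, as in \cite{BO}. After an integration by parts, its moments are those of $\mathcal M_n$ with $q-I_n$ in place of $q$, where $I_n=\int_0^\pi(p\phi_n'+q\phi_n)\phi_n$. For $\eta=\phi_n$, our moments add up to $I_n$, and those of \cite{Dupouy} to $I_n\|\phi_n\|_\omega^2$, up to sign. Each family therefore controls $|I_n|$, and the two are equivalent in the sense of $\simeq$.
\end{remark}

\begin{example}
For an arbitrary open set, the moments over the connected components of $[0,\pi]\setminus\omega$ are not enough. Let $X\subset(0,\pi)$ be a Cantor set of positive measure and $\omega=(0,\pi)\setminus X$. Take the cascade system with $\Lf_1=\Lf_2=-\partial_x^2$, $p=0$ and $q=\mathbf 1_X$. Every component is a point, so all these moments vanish. However, \eqref{eq:green} with $\eta=\phi_n$ gives
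\[
|\phi_n'(\pi)\psi(\pi)|=\int_X\phi_n^2
\]
whenever $\psi(0)=0$. The right-hand side is positive and tends to $|X|/\pi$. Hence $\mathcal D_n\ge c/n$, and the system is null controllable at every time. The statement of \cite{Dupouy} thus needs a restriction on the open set $\omega$, whereas \eqref{eq:cascade} does not.
\end{example}

\begin{example}
We end with a system that is coupled in both directions when $\beta\ne0$. Let $0<a<\pi$, $\beta>-1$ and $\omega\subset(a,\pi)$, and consider
\[
\partial_ty_1-\partial_x^2y_1+2\beta\mathbf 1_{(0,a)}\partial_xy_2=\mathbf 1_\omega v,\qquad
\partial_ty_2-\partial_x^2y_2+2\cdot\mathbf 1_{(0,a)}\partial_xy_1=0.
\]
Set $\nu_n=\beta+n^2\pi^2/a^2$. This system is approximately controllable if and only if $\sin((\pi-a)\sqrt{\nu_n})\ne0$ for all $n\ge1$, and in that case
\[
T_0=2\limsup_{n\to\infty}\frac{-\ln|\sin((\pi-a)\sqrt{\nu_n})|}{\nu_n}.
\]
To see this, write $z=k^2=\kappa^2+\beta$, and let
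\[
M=\begin{pmatrix}0&1\\\beta&0\end{pmatrix},\quad s=\frac{\sin\kappa a}{\kappa},\quad\tilde s=\frac{\sin k(\pi-a)}{k},\quad D=s\cos k(\pi-a)+\tilde s\cos\kappa a.
\]
On $(0,a)$ we have $S=\kappa^{-1}\sin(\kappa x)e^{-xM}$. For $u=Sc$ and $d=e^{-aM}c$, this gives
\[
u(a)=sd,\qquad w(a)=(\cos\kappa a+sM)d,\qquad u(\pi)=(D+s\tilde sM)d.
\]
Now $u_1$ vanishes on $\omega$ if and only if $u_1(a)=w_1(a)=0$. For large $z$, Proposition~\ref{prop:uc} gives $\|u_1\|_\omega\simeq|u_1(a)|+|w_1(a)|$. We may thus replace $F$ by the matrix with rows $(s,0)$, $(\cos\kappa a,s)$, $(D,s\tilde s)$ and $(\beta s\tilde s,D)$. Its minors are
\[
s^2,\quad s^2\tilde s,\quad sD,\quad-s^2\cos k(\pi-a),\quad D\cos\kappa a-\beta s^2\tilde s,\quad D^2-\beta s^2\tilde s^2.
\]
Since $\cos^2\kappa a+\kappa^2s^2=1$, the zeros of $\Nn$ are the common zeros of $s$ and $D$, and $\Nn\simeq|s|^2+|D|$ for large $z$.

The functions $s$ and $D$ are the characteristic functions of the Dirichlet problems for $-\partial_x^2+\beta\mathbf 1_{(0,a)}$ on $(0,a)$ and on $(0,\pi)$. Each satisfies an estimate of the form \eqref{eq:scalar}. Arguing as for \eqref{eq:cone}, we see that the upper limit of $-\ln(|s|+|D|)/|z|$ can be computed along the zeros of $D$, and also along the zeros of $s$. We have $\Nn\gtrsim(|s|+|D|)^2$, with equivalence at the zeros of $D$, so $T_0=T_*$ is twice this upper limit. Finally, the zeros of $s$ are the $\nu_n$, and there $|D|=|\tilde s|$.
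\end{example}

\begin{thebibliography}{99}

\bibitem{AE} G.~Alessandrini and L.~Escauriaza. Null-controllability of one-dimensional parabolic equations. \emph{ESAIM: COCV}, 14:284--293, 2008.

\bibitem{AKBGT} F.~Ammar Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos and L.~de Teresa. New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence. \emph{J. Math. Anal. Appl.}, 444:1071--1113, 2016.

\bibitem{AKBGM} F.~Ammar Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos and M.~Morancey. Quantitative Fattorini--Hautus test and minimal null control time for parabolic problems. \emph{J. Math. Pures Appl.}, 122:198--234, 2019.

\bibitem{ApE} J.~Apraiz and L.~Escauriaza. Null-control and measurable sets. \emph{ESAIM: COCV}, 19:239--254, 2013.

\bibitem{BBM} A.~Benabdallah, F.~Boyer and M.~Morancey. A block moment method to handle spectral condensation phenomenon in parabolic control problems. \emph{Ann. H. Lebesgue}, 3:717--793, 2020.

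\bibitem{BM23} F.~Boyer and M.~Morancey. Analysis of non scalar control problems for parabolic systems by the block moment method. \emph{C. R. Math.}, 361:1191--1248, 2023.

\bibitem{BM25} F.~Boyer and M.~Morancey. Distributed null controllability of some 1D cascade parabolic systems. \emph{Ann. Math. Blaise Pascal}, 32:221--280, 2025.

\bibitem{BO} F.~Boyer and G.~Olive. Approximate controllability conditions for some linear 1D parabolic systems with space-dependent coefficients. \emph{Math. Control Relat. Fields}, 4:263--287, 2014.

\bibitem{Dupouy} A.~Dupouy. Approximate and null controllability of a parabolic system with coupling terms of order one. Master thesis, arXiv:2410.10307, 2024.

\bibitem{Duprez} M.~Duprez. Controllability of a $2\times2$ parabolic system by one force with space-dependent coupling term of order one. \emph{ESAIM: COCV}, 23:1473--1498, 2017.

\bibitem{DL16} M.~Duprez and P.~Lissy. Indirect controllability of some linear parabolic systems of $m$ equations with $m-1$ controls involving coupling terms of zero or first order. \emph{J. Math. Pures Appl.}, 106:905--934, 2016.

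\bibitem{DL18} M.~Duprez and P.~Lissy. Positive and negative results on the internal controllability of parabolic equations coupled by zero- and first-order terms. \emph{J. Evol. Equ.}, 18:659--680, 2018.

\bibitem{DM} T.~Duyckaerts and L.~Miller. Resolvent conditions for the control of parabolic equations. \emph{J. Funct. Anal.}, 263:3641--3673, 2012.

\bibitem{Fattorini} H.~O. Fattorini. Some remarks on complete controllability. \emph{SIAM J. Control}, 4:686--694, 1966.

\bibitem{Fuhrmann} P.~A. Fuhrmann. On the corona theorem and its application to spectral problems in Hilbert space. \emph{Trans. Amer. Math. Soc.}, 132:55--66, 1968.

\bibitem{GBT} M.~Gonz\'alez-Burgos and L.~de Teresa. Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force. \emph{Port. Math.}, 67:91--113, 2010.

\bibitem{LPT} H.~Lhachemi, C.~Prieur and E.~Tr\'elat. Null-controllable data for cascade heat equations: almost sharp spectral spaces and modal critical times. arXiv:2610.14134, 2026.

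\bibitem{Olive14} G.~Olive. Boundary approximate controllability of some linear parabolic systems. \emph{Evol. Equ. Control Theory}, 3:167--189, 2014.

\bibitem{Olive26} G.~Olive. Compactness-uniqueness method for null controllability. arXiv:2611.14790, 2026.

\bibitem{Skoda} H.~Skoda. Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 5:545--579, 1972.

\bibitem{WM} F.~Woittennek and H.~Mounier. Controllability of networks of spatially one-dimensional second order PDEs: an algebraic approach. \emph{SIAM J. Control Optim.}, 48:3882--3902, 2010.

\end{thebibliography}
\end{document}
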